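# FIXED POINTS OF PRODUCTS AND DUAL AVERAGES OF BREGMAN FIRMLY NONEXPANSIVE MAPPINGS WITHOUT A COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a strongly coercive Legendre function on a reflexive real Banach space which is bounded, uniformly Fréchet differentiable and totally convex on bounded sets. We study the mappings obtained from left Bregman firmly nonexpansive mappings by compositions and by countable dual averages of families that are uniformly bounded on bounded sets. No common fixed point is assumed. We prove that all these mappings satisfy the demiclosedness principle if and only if $\nabla f$ is weakly sequentially continuous. The same condition is equivalent to the Brezis pseudomonotonicity of all Bregman inverse strongly monotone operators, and it implies Browder's fixed point theorem for the whole class. On $L_p[0,1]$, $1<p<\infty$, $p\ne2$, the fixed point theorem fails for every such $f$, already for a product of two mappings. A closed subspace of $L_p[0,1]$, $2<p<\infty$, carries such an $f$ for which the theorem holds if and only if it embeds isomorphically into $\ell_p\oplus\ell_2$.

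**Key Words and Phrases:** Bregman firmly nonexpansive mapping, Bregman inverse strongly monotone operator, demiclosedness principle, pseudomonotone operator, variational inequality.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47H10, 47J20, 46B20.

## 1. Introduction

In this paper $E$ is a reflexive real Banach space with dual $E^*$, and $f:E\to\mathbb R$ always satisfies the following hypothesis.

**(H)** $f$ is a strongly coercive Legendre function which is bounded, uniformly Fréchet differentiable and totally convex on bounded subsets of $E$.

Weak convergence is denoted by $\rightharpoonup$, and $F(T)$ is the fixed point set of $T:E\to E$. We call $\{x_n\}$ an *approximate fixed point sequence* if $\|x_n-Tx_n\|\to0$, and write $\hat F(T)$ for the set of weak limits of such sequences. The equality $F(T)=\hat F(T)$ is the *demiclosedness principle*. For $A:E\to E^*$ and a nonempty closed convex set $C$, let

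$$VI(A,C)=\{x\in C:\langle Ax,z-x\rangle\ge0\ \ \forall z\in C\}.$$

In a Hilbert space, products and averages of firmly nonexpansive mappings are nonexpansive. Browder's fixed point theorem [5] and demiclosedness principle [6] therefore apply to them, whether or not the factors have a common fixed point; see also [1].

For Bregman distances the corresponding theory concerns a single left Bregman firmly nonexpansive (L-BFNE) mapping, as defined in Section 2. Kohsaka and Takahashi [13] proved a fixed point theorem for $f=\frac12\|\cdot\|^2$. Reich and Sabach [20] treated Legendre functions and obtained, among other results, the following one.

**Theorem 1.1.** ([20]) *If $T$ is L-BFNE, then $F(T)=\hat F(T)$.*

Products were studied by Reich [18], and products and averages by Martín-Márquez, Reich and Sabach [15]. Their results require the factors to have a common asymptotic fixed point.

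Ogbuisi and Mewomo [16] combined both operations in the scheme

$$x_{n+1}=\nabla f^*\Big(\alpha_n\nabla f(u)+\beta_n\nabla f(R_nx_n)+\sum_{j=1}^\infty\gamma_{nj}\nabla f(T_jR_nx_n)\Big),\tag{1.1}$$

where $R_n$ is a finite product of resolvents. In [16, Section 4.3] they take $T_j=Proj^f_C\circ A_j^f$, where $A_j^f$ is the anti-resolvent of a Bregman inverse strongly monotone (BISM) operator in the sense of Butnariu and Kassay [9]. They infer from [18] that $T_j$ is Bregman strongly nonexpansive and that $F(T_j)=\hat F(T_j)$. (For related algorithms see [8, 11, 19].)

A common fixed point of the two factors, however, is a zero of $A_j$ in $C$, and a solvable variational inequality need not have one. Example 2.8 below shows that the first inference can fail even in the plane. This leads to the question studied here.

*For which $f$ do products and dual averages of L-BFNE mappings retain the demiclosedness principle and the fixed point property when there is no common solution?*

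Theorem 3.1 shows that demiclosedness holds for all these mappings exactly when $\nabla f$ is weakly sequentially continuous. Theorem 3.2 derives the fixed point theorem from this condition. Theorem 3.3 shows that on a separable space containing $\ell_p(\ell_q)$, $p\neq q$, no choice of $f$ yields the fixed point theorem. To our knowledge, these results are new even for a product of two factors in infinite-dimensional non-Hilbert spaces.

The positive results use Opial's comparison of asymptotic distances [17], a splitting identity in the manner of Brezis and Lieb [4] and of Lim and Xu [14], and the Galerkin argument of Brezis [3]. In the negative results, the use of a polygonal ray to remove fixed points goes back to Klee [12], and the use of Ramsey's theorem to Brunel and Sucheston [7].

## 2. Preliminaries

The Bregman distance is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. It satisfies $D_f(y,x)=D_{f^*}(\nabla f(x),\nabla f(y))$ and the three point identity

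$$D_f(a,c)=D_f(a,b)+D_f(b,c)+\langle\nabla f(b)-\nabla f(c),a-b\rangle,\tag{2.1}$$

which also holds for $f^*$. The Bregman projection $p=Proj_C^f(x)$ onto a nonempty closed convex set $C$ is characterized by

$$p\in C,\qquad\langle\nabla f(x)-\nabla f(p),z-p\rangle\le0\quad\forall z\in C.\tag{2.2}$$

**Definition 2.1.** The *residual* of $T:E\to E$ is $A_T=\nabla f-\nabla f\circ T$. The *anti-resolvent* of $A:E\to E^*$ is $A^f=\nabla f^*\circ(\nabla f-A)$. These two operations are mutually inverse. The mapping $T$ is *L-BFNE* if

$$\langle A_Tx-A_Ty,Tx-Ty\rangle\ge0\qquad\forall x,y\in E,\tag{2.3}$$

and $A$ is *BISM* if $A^f$ is L-BFNE.

The identity, constant mappings, Bregman projections and resolvents of maximal monotone operators are L-BFNE. An L-BFNE mapping given on a subset extends to one on $E$ [2, Theorem 8.1], so full domains are no restriction. By (2.2), every $A:E\to E^*$ satisfies

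$$F(Proj_C^f\circ A^f)=VI(A,C).\tag{2.4}$$

Recall that $A$ is *pseudomonotone in the sense of Brezis* if $x_n\rightharpoonup x$ and $\limsup\langle Ax_n,x_n-x\rangle\le0$ imply $\langle Ax,x-z\rangle\le\liminf\langle Ax_n,x_n-z\rangle$ for all $z\in E$.

**Definition 2.2.** Let $\{T_j\}$ be a finite or countable family which is uniformly bounded on bounded sets, and let $\gamma_j>0$ with $\sum\gamma_j=1$. The mapping $\nabla f^*\circ\sum_j\gamma_j\nabla f\circ T_j$ is a *dual average* of the family. We denote by $\mathcal W_f$ the smallest class of self-mappings of $E$ that contains the L-BFNE mappings and is closed under compositions and dual averages.

**Lemma 2.3.** (see [21, Section 3.6] and [16, Lemmas 2.4, 2.5]) *The function $f^*$ is finite and strongly coercive. The mappings $\nabla f$ and $\nabla f^*$ are mutually inverse, and both are bounded and uniformly continuous on bounded sets. For bounded sequences, $D_f(x_n,y_n)\to0$ if and only if $\|x_n-y_n\|\to0$.*

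The function $\frac1r\|\cdot\|^r$, $1<r<\infty$, satisfies (H) on every uniformly convex and uniformly smooth space [21, Section 3.7].

**Lemma 2.4.** *Every $T\in\mathcal W_f$ is continuous and bounded on bounded sets. If $T$ is L-BFNE, then $\|Tx\|$ is bounded in terms of bounds for $\|x\|$ and $\|T0\|$ alone.*

*Proof.* Inequality (2.3) gives $D_f(Tx,Ty)\le\|\nabla f(x)-\nabla f(y)\|\,\|Tx-Ty\|$. With $y=0$, strong coercivity yields the bound. Continuity then follows from Lemma 2.3. Both properties pass to compositions. They pass to dual averages because the series converges uniformly on bounded sets. $\square$

**Lemma 2.5.** *Let $\nabla f$ be weakly sequentially continuous, let $z_n\rightharpoonup z$, and put $\zeta_n=\nabla f(z_n)-\nabla f(z)$. Then*

$$D_{f^*}(\xi+\zeta_n,\xi)-D_f(z,z_n)\to0\qquad\text{for every }\xi\in E^*.$$

*Proof.* The mapping $\nabla f^*$ is also weakly sequentially continuous. Indeed, if $\eta_n\rightharpoonup\eta$, then every weak subsequential limit $x$ of the bounded sequence $\nabla f^*(\eta_n)$ satisfies $\nabla f(x)=\eta$. Since $\zeta_n\rightharpoonup0$, dominated convergence gives

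$$f^*(\xi+\zeta_n)-f^*(\zeta_n)=\int_0^1\langle\xi,\nabla f^*(t\xi+\zeta_n)\rangle\,dt\to f^*(\xi)-f^*(0).$$

Hence $D_{f^*}(\xi+\zeta_n,\xi)-D_{f^*}(\zeta_n,0)\to0$ for every $\xi$. Subtract from this the same relation with $\xi=\nabla f(z)$. $\square$

For $m\in E^*$ define the *dual translation* $\tau_mx=\nabla f^*(\nabla f(x)-m)$. It is jointly uniformly continuous in $(m,x)$ on bounded sets.

**Lemma 2.6.** *If $\tau_mx_n\rightharpoonup\tau_mx$ for every $m\in E^*$, then $\nabla f(x_n)\rightharpoonup\nabla f(x)$.*

*Proof.* The case $m=0$ shows that $\{x_n\}$ is bounded. Put $\xi_n=\nabla f(x_n)$ and $\xi=\nabla f(x)$. Consider a subsequence along which $\xi_n\rightharpoonup\xi+d$ and $f^*(\xi_n)\to f^*(\xi)+c$. For $\mu\in E^*$,

$$f^*(\xi_n+\mu)-f^*(\xi_n)=\int_0^1\langle\mu,\tau_{-t\mu}x_n\rangle\,dt\to f^*(\xi+\mu)-f^*(\xi).$$

Weak lower semicontinuity gives $f^*(\xi+d+\mu)\le f^*(\xi+\mu)+c$. Taking $\mu=0,d,2d,\dots$, we obtain $f^*(\xi+kd)\le f^*(\xi)+kc$ for all $k\in\mathbb N$. As $f^*$ is strongly coercive, $d=0$. $\square$

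All our counterexamples use the following operators, whose ranges lie in a half-line.

**Lemma 2.7.** *Let $m,w\in E^*$, $w\neq0$, $b\in\mathbb R$ and $H=\{y:\langle w,y\rangle\le b\}$. The residual $A$ of $S=Proj_H^f\circ\tau_m$ is BISM, and*

$$Ax=m+\sigma(x)w,\qquad\sigma(x)\ge0,\qquad\sigma(x)=0\iff\tau_mx\in H.\tag{2.5}$$

*Proof.* By (2.2), $Ax-m=\nabla f(\tau_mx)-\nabla f(Sx)$ belongs to the normal cone of $H$ at $Sx$. This gives (2.5), and the monotonicity of the normal cone gives (2.3). $\square$

**Example 2.8.** On $\mathbb R^2$ let $f(x)=\frac14(x_1^4+x_2^4)$, $m=(1,1)$, $w=(-4,-3)$ and $b=-1$. Let $C$ be the segment joining $(2,0)$ and $(0,2)$. Then $\tau_m$ sends the endpoints to $(\sqrt[3]7,-1)$ and $(-1,\sqrt[3]7)$, which lie in $H$. It sends the midpoint to $0\notin H$. By (2.5), the endpoints belong to $VI(A,C)$ and the midpoint does not.

Thus $T=Proj^f_C\circ A^f$ has a nonconvex fixed point set. It cannot satisfy $D_f(p,Tx)\le D_f(p,x)$ for all $p\in F(T)$ and $x\in C$. Indeed, the difference of the two sides is affine in $p$, so this inequality would make the midpoint a fixed point.

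**Lemma 2.9.** *Suppose that $v_n\rightharpoonup0$, $x_0\in E$ and $m,w\in E^*$ satisfy*

$$\limsup_{n\to\infty}\ \max_{v\in[v_n,v_{n+1}]}\langle w,\tau_m(x_0+v)\rangle<\langle w,\tau_mx_0\rangle.\tag{2.6}$$

*Then $VI(A,C)=\emptyset$ for some BISM operator $A$ and some nonempty bounded closed convex set $C$.*

*Proof.* Condition (2.6) forces $m\ne0$ and $\dim E=\infty$. It is stable under small changes of $w$, so we may assume that $m$ and $w$ are linearly independent. It is also unchanged if we add to $\{v_n\}$ a sequence tending to $0$ in norm. We may therefore arrange that

$$\langle m,v_n\rangle=4^{-n},\qquad\langle w,v_n\rangle=-2^{-n}.$$

Choose $b$ strictly between the two sides of (2.6), and take $A$ from Lemma 2.7. Then $\sigma(x_0)>0$, and there is $n_0$ such that $\sigma$ vanishes on $x_0+[v_n,v_{n+1}]$ for all $n\ge n_0$. Put

$$C=\Big\{x_0+\sum_{n\ge n_0}\lambda_nv_n:\ \lambda_n\ge0,\ \sum\lambda_n\le1\Big\}.$$

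This set is convex. It is weakly compact because $\lambda\mapsto\sum\lambda_nv_n$ is weak\*-to-weak continuous on $\ell_1=c_0^*$.

Suppose that $z\in VI(A,C)$, and write $\sigma=\sigma(z)$. The coefficients of $z$ minimize $\sum\lambda_nc_n$, where

$$c_n=4^{-n}-\sigma2^{-n}=(2^{-n}-\sigma/2)^2-\sigma^2/4.$$

If $\sigma=0$, all $c_n$ are positive. Then $z=x_0$, contrary to $\sigma(x_0)>0$. If $\sigma>0$, then $\min_{n\ge n_0}c_n$ is negative and is attained at one index or at two consecutive indices. Hence $z\in x_0+[v_n,v_{n+1}]$ for some $n\ge n_0$. This gives $\sigma=0$, again a contradiction. $\square$

## 3. Main results

**Theorem 3.1.** *Let $f$ satisfy (H). The following statements are equivalent.*

*(i) $\nabla f$ is weakly sequentially continuous.*

*(ii) For every $T\in\mathcal W_f$, the conditions $x_n\rightharpoonup x$ and $\limsup\langle A_Tx_n,x_n-x\rangle\le0$ imply $A_Tx_n\to A_Tx$ in norm.*

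*(iii) Every BISM operator $A:E\to E^*$ is pseudomonotone in the sense of Brezis.*

*(iv) $F(T)=\hat F(T)$ for every $T\in\mathcal W_f$.*

*(v) $VI(A,C)$ is weakly sequentially closed for every BISM operator $A$ and every nonempty bounded closed convex set $C$.*

*(vi) For every BISM operator $A$ and every nonempty closed convex set $C$, the mapping $Proj^f_C\circ A^f$ has a fixed point whenever it has a bounded approximate fixed point sequence.*

*Proof.* **(i) ⇒ (ii).** By Lemma 2.4, if $T\in\mathcal W_f$, then every bounded sequence has a subsequence for which

$$x_n\rightharpoonup x,\qquad Tx_n\rightharpoonup y,\qquad D_f(x,x_n)\to r,\qquad D_f(y,Tx_n)\to s\tag{3.1}$$

with some $x,y,r,s$. We claim that (3.1) always implies

$$s\le r,\qquad\text{and}\quad s=r\ \text{ only if }\ y=Tx.\tag{3.2}$$

Steps 1–3 prove this claim by following the definition of $\mathcal W_f$.

*Step 1. L-BFNE mappings.* Write $A=A_T$ and

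$$a_n=\nabla f(x_n)-Ax=\nabla f(Tx)+\nabla f(x_n)-\nabla f(x).$$

Then $a_n-\nabla f(Tx_n)=Ax_n-Ax$. By (2.1) for $f^*$ and by (2.3),

$$\begin{aligned}D_{f^*}(a_n,\nabla f(Tx))&=D_{f^*}(a_n,\nabla f(Tx_n))+D_f(Tx,Tx_n)+\langle Ax_n-Ax,Tx_n-Tx\rangle\\&\ge D_f(Tx,Tx_n).\end{aligned}$$

The left side tends to $r$ by Lemma 2.5. By (2.1) and (i),

$$D_f(Tx,Tx_n)=D_f(Tx,y)+D_f(y,Tx_n)+\langle\nabla f(y)-\nabla f(Tx_n),Tx-y\rangle\to D_f(Tx,y)+s.$$

Thus $s+D_f(Tx,y)\le r$, which gives (3.2).

*Step 2. Compositions.* Let $T=T_2\circ T_1$, where the claim holds for both factors. Pass to a subsequence with $T_1x_n\rightharpoonup y_1$ and $D_f(y_1,T_1x_n)\to s_1$. Then $s\le s_1\le r$. If $s=r$, then $y_1=T_1x$ and $y=T_2y_1=Tx$.

*Step 3. Dual averages.* Let $T$ be a dual average of mappings $T_j$ for which the claim holds. By a diagonal argument, assume that $T_jx_n\rightharpoonup y_j$ and $D_f(y_j,T_jx_n)\to s_j\le r$ for each $j$. The vectors $\zeta_n^j=\nabla f(T_jx_n)-\nabla f(y_j)$ are uniformly bounded, and $\zeta_n^j\rightharpoonup0$ for each $j$. Consequently

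$$\nabla f(y)=\sum_j\gamma_j\nabla f(y_j),\qquad\nabla f(Tx_n)-\nabla f(y)=\sum_j\gamma_j\zeta^j_n.$$

The function $\Phi=D_{f^*}(\cdot,0)$ is convex, continuous and bounded on bounded sets. Lemma 2.5 with $\xi=0$, Jensen's inequality and dominated convergence give

$$s=\lim_n\Phi\Big(\sum_j\gamma_j\zeta_n^j\Big)\le\sum_j\gamma_j\lim_n\Phi(\zeta_n^j)=\sum_j\gamma_js_j\le r.\tag{3.3}$$

If $s=r$, then $s_j=r$ for every $j$. Hence $y_j=T_jx$ for every $j$, and $y=Tx$. The claim is proved.

*Step 4. Convergence of the residuals.* Let $A=A_T$ and let $\{x_n\}$ be as in (ii). It suffices to treat subsequences satisfying (3.1). Put

$$m=\nabla f(x)-\nabla f(y),\qquad b_n=\nabla f(x)+\nabla f(Tx_n)-\nabla f(y).$$

Then $\nabla f(x_n)-b_n=Ax_n-m$, and (2.1) for $f^*$ gives

$$\langle Ax_n-m,x_n-x\rangle=D_{f^*}(b_n,\nabla f(x_n))+D_f(x,x_n)-D_{f^*}(b_n,\nabla f(x)).$$

The last distance tends to $s$ by Lemma 2.5. Therefore

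$$\langle Ax_n,x_n-x\rangle=D_{f^*}(b_n,\nabla f(x_n))+(r-s)+o(1).$$

The first two terms on the right are nonnegative, so the hypothesis forces $s=r$ and $D_{f^*}(b_n,\nabla f(x_n))\to0$. The first fact and (3.2) give $m=Ax$. The second and Lemma 2.3 give $\|Ax_n-m\|\to0$.

**(ii) ⇒ (iii) ⇒ (v).** The first implication follows by taking $T=A^f$. For the second, let $x_n\in VI(A,C)$ and $x_n\rightharpoonup x$. Then $x\in C$ and $\langle Ax_n,x_n-x\rangle\le0$. Hence $\langle Ax,x-z\rangle\le\liminf\langle Ax_n,x_n-z\rangle\le0$ for all $z\in C$.

**(ii) ⇒ (iv) ⇒ (vi).** If $x_n\rightharpoonup x$ and $\|x_n-Tx_n\|\to0$, then $A_Tx_n\to0$ by Lemma 2.3. By (ii), $A_Tx=0$, that is, $Tx=x$. Statement (vi) follows from (iv) by reflexivity.

**(v) ⇒ (i) and (vi) ⇒ (i).** Suppose that (i) fails. By Lemma 2.6, after passing to a subsequence, there are $m\neq0$ and $x_n\rightharpoonup x_0$ with $\tau_mx_n\rightharpoonup y\ne\tau_mx_0$. Fix $e\in E$ with $\langle m,e\rangle=1$. Replacing $x_n$ by $x_n-\langle m,x_n-x_0\rangle e$, we may assume that $v_n=x_n-x_0$ lies in $\ker m$. By continuity of $\tau_m$, the sequence $\{v_n\}$ does not tend to $0$ in norm.

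Let $Y$ be the closed linear span of the $v_n$. Choose functionals $\phi_k$ in the unit ball of $E^*$ that separate the points of $Y$, and put

$$\rho(v)=\sum_k2^{-k}|\langle\phi_k,v\rangle|,\qquad v\in Y.$$

This is a continuous norm on $Y$, and $\rho(v_n)\to0$. So $\{v\in Y:\rho(v)\le1\}$ is unbounded in $E$. By the uniform boundedness principle, the functionals that are bounded on this set form a proper subspace of $E^*$, and such a subspace has empty interior. We can therefore choose $w\in E^*$ and $b\in\mathbb R$ with

$$\langle w,y\rangle<b<\langle w,\tau_mx_0\rangle,\qquad\inf\{\langle w,v\rangle:v\in Y,\ \rho(v)=1\}=-\infty.\tag{3.4}$$

Let $A$ be the operator of Lemma 2.7. Then $\sigma(x_0)>0$, while $Ax_n=m$ for all large $n$.

First let $C=\{x_0+v:v\in Y,\ \|v\|\le\sup_n\|v_n\|\}$. Since $m$ vanishes on $Y$ and $w$ does not, $x_n\in VI(A,C)$ for large $n$, but $x_0\notin VI(A,C)$. Thus (v) fails.

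Next let $C=x_0+K$, where $K$ is the closed convex cone

$$K=\{ae+v:\ v\in Y,\ a\ge\rho(v)\}.$$

Suppose that $z\in VI(A,C)$. If $\sigma(z)=0$, then $z$ minimizes $m$ on $C$. Hence $z=x_0$, which is impossible. If $\sigma(z)>0$, then by (3.4) there is $v\in Y$ with $\rho(v)=1$ and

$$\langle Az,e+v\rangle=1+\sigma(z)\langle w,e\rangle+\sigma(z)\langle w,v\rangle<0.$$

This is also impossible, because $z+e+v\in C$. By (2.4), $T=Proj_C^f\circ A^f$ has no fixed point.

On the other hand, $z_n=x_n+\rho(v_n)e$ belongs to $C$ and $\|z_n-x_n\|\to0$. Hence $Az_n=m$ for large $n$. For these $n$, (2.2) gives

$$D_f(z_n,Tz_n)\le\langle\nabla f(z_n)-\nabla f(Tz_n),z_n-Tz_n\rangle\le\langle m,z_n-Tz_n\rangle\le\rho(v_n)\to0.$$

So $\{z_n\}$ is a bounded approximate fixed point sequence, and (vi) fails. $\square$

**Theorem 3.2.** *Let $f$ satisfy (H), let $\nabla f$ be weakly sequentially continuous, and let $C$ be nonempty, bounded, closed and convex. Every $T\in\mathcal W_f$ with $T(C)\subset C$ has a fixed point in $C$. In particular, every $T\in\mathcal W_f$ with bounded range has a fixed point, and $VI(A,C)\neq\emptyset$ for every BISM operator $A$.*

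*Proof.* Start from a one-point set $K_0\subset C$ and put $K_{n+1}=\operatorname{conv}(K_n\cup T(K_n))$. By continuity of $T$, the closure of $\bigcup K_n$ is a separable closed convex invariant subset of $C$. We may thus assume that $C$ has a dense sequence $\{z_k\}$.

Let $C_n=\operatorname{conv}\{z_1,\dots,z_n\}$. Brouwer's theorem, applied to $Proj^f_{C_n}\circ T$, and (2.4) provide $x_n\in VI(A_T,C_n)$. Pass to a subsequence with $x_n\rightharpoonup x\in C$. As $\{A_Tx_n\}$ is bounded, density gives

$$\limsup\langle A_Tx_n,x_n-z\rangle\le0\qquad\forall z\in C.$$

Taking $z=x$ and using Theorem 3.1(ii), we get $A_Tx_n\to A_Tx$. Taking $z=Tx$, we then get $\langle\nabla f(x)-\nabla f(Tx),x-Tx\rangle\le0$, so $Tx=x$.

For the last assertions, use a ball containing the range of $T$, and use (2.4). $\square$

We say that $f$ has *property (S)* if $VI(A,C)\neq\emptyset$ for every BISM operator $A:E\to E^*$ and every nonempty bounded closed convex set $C$. If (S) fails, then some product $Proj^f_C\circ A^f$ of two L-BFNE mappings is a self-mapping of such a set without fixed points. By Theorem 3.2, all the statements of Theorem 3.1 then fail as well.

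**Theorem 3.3.** *Let $E$ be separable and let $1<p,q,r<\infty$.*

*(a) If $E$ contains an isomorphic copy of $\ell_p(\ell_q)$ with $p\ne q$, then no function satisfying (H) has property (S).*

*(b) If $f=\frac1r\|\cdot\|^r$ satisfies (H) and $E$ contains an isomorphic copy of $\ell_q$ with $q\neq r$, then $f$ does not have property (S).*

*Proof.* Suppose that $f$ has property (S), and put $f_0=D_f(\cdot,0)$.

*Step 1.* Let $\{e_i\}\subset E$ be equivalent to the unit vector basis of $\ell_q$, and let $t>0$. For a nonempty finite set $I\subset\mathbb N$ put

$$u_I=t|I|^{-1/q}\sum_{i\in I}e_i.$$

These vectors form a bounded set. We show that there are finite sets $I_n$ with $\max I_n<\min I_{n+1}$ such that $u_n=u_{I_n}$ satisfies

$$f_0(x+u_n)-f_0(u_n)\to f_0(x)\qquad\forall x\in E.\tag{3.5}$$

Fix $(x,m,w)\in E\times E^*\times E^*$ and $\varepsilon>0$, and put $h(v)=\langle w,\tau_m(x+v)-\tau_mx\rangle$. If $|I|=|J|=N$ and $|I\cap J|=N-1$, then $\|u_I-u_J\|=O(N^{-1/q})$. So, for all large $N$, the function $h$ varies by at most $\varepsilon/2$ on every such segment $[u_I,u_J]$.

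Fix such an $N$. By Ramsey's theorem, every infinite subset of $\mathbb N$ contains an infinite set $\{i_1<i_2<\cdots\}$ whose $N$-element subsets $I$ all satisfy the same one of the conditions

$$h(u_I)<-\varepsilon,\qquad h(u_I)>\varepsilon,\qquad|h(u_I)|\le\varepsilon.$$

In the first case, the sequence $v_n=u_{\{i_n,\dots,i_{n+N-1}\}}$ is weakly null and $h\le-\varepsilon/2$ on $[v_n,v_{n+1}]$. By Lemma 2.9, this contradicts (S). The second case is excluded in the same way, with $-w$ in place of $w$. Hence the third case occurs.

Take a dense sequence of triples in the separable space $E\times E^*\times E^*$. At stage $n$, apply the preceding argument successively to the first $n$ triples, with $\varepsilon=1/n$ and one common large $N$, using only indices beyond $I_{n-1}$. This yields a set $I_n$ with $|h(u_{I_n})|\le1/n$ for each of these triples.

By density and uniform continuity, $\tau_m(x+u_n)\rightharpoonup\tau_mx$ for all $x$ and $m$. Lemma 2.6 gives $\nabla f(x+u_n)\rightharpoonup\nabla f(x)$ for all $x$. Therefore

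$$f(x+u_n)-f(u_n)=\int_0^1\langle\nabla f(\theta x+u_n),x\rangle\,d\theta\to f(x)-f(0),$$

which is (3.5). Passing to a subsequence, we also assume that $f_0(u_n)$ converges.

We shall use (3.5) as follows. Suppose that $\{u^1_n\},\dots,\{u_n^M\}$ are such sequences, not necessarily distinct, with $f_0(u_n^k)\to\kappa_k$. Choosing $n_1<\dots<n_M$ successively large enough makes

$$f_0(u^1_{n_1}+\dots+u^M_{n_M})\quad\text{arbitrarily close to}\quad\kappa_1+\dots+\kappa_M.\tag{3.6}$$

*Step 2. Proof of (a).* Let $\{e_{ki}\}$ be the basis of the given copy, so that $\|\sum a_{ki}e_{ki}\|$ is equivalent to

$$|a|=\Big(\sum_k\Big(\sum_i|a_{ki}|^q\Big)^{p/q}\Big)^{1/p}.$$

By (H) and Lemma 2.3, there are constants $0<c_1\le c_2$ such that $c_1\le f_0(\sum a_{ki}e_{ki})\le c_2$ whenever $\frac12\le|a|\le1$.

Fix $N\in\mathbb N$, and put $t=N^{-1/q}$ and $M=\lfloor N^{p/q}\rfloor$. Apply Step 1 to each row $\{e_{ki}\}_i$, $k\le M$, obtaining sequences $\{u^k_n\}$ with $f_0(u_n^k)\to\kappa_k$.

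A sum of $N$ distinct terms of the $k$th sequence has $|a|=1$. By (3.6),

$$c_1\le N\kappa_k\le c_2.$$

A sum of one term from each of the $M$ sequences has $|a|=M^{1/p}N^{-1/q}\in[\frac12,1]$. By (3.6) again,

$$c_1\le\kappa_1+\dots+\kappa_M\le c_2.$$

Thus $c_1/c_2\le\lfloor N^{p/q}\rfloor/N\le c_2/c_1$ for all $N$. This is impossible when $p\ne q$.

*Step 3. Proof of (b).* Here $f_0=f$. Apply Step 1 with $t=1$, so that $f(u_n)\to\kappa>0$. A sum of $N$ distinct terms $u_n$ has norm comparable to $N^{1/q}$. By (3.6), $N\kappa$ is comparable to $N^{r/q}$, with constants independent of $N$. Hence $r=q$, a contradiction. $\square$

**Corollary 3.4.** *Let $1<p,r<\infty$.*

*(a) On $\ell_p$, the function $\frac1r\|\cdot\|^r$ has property (S) if and only if $r=p$. The same is true for each statement of Theorem 3.1.*

*(b) On $L_p[0,1]$, $p\ne2$, property (S) and all the statements of Theorem 3.1 fail for every $f$ satisfying (H).*

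*Proof.* On $\ell_p$, the gradient of $\frac1p\|\cdot\|^p$ acts continuously on each coordinate and is bounded on bounded sets. It is therefore weakly sequentially continuous, and Theorems 3.1 and 3.2 apply. For $r\ne p$ use Theorem 3.3(b).

By Khintchine's inequality, Rademacher systems supported on disjoint intervals span a copy of $\ell_p(\ell_2)$ in $L_p[0,1]$. So (b) follows from Theorem 3.3(a). $\square$

**Corollary 3.5.** *For a closed subspace $E$ of $L_p[0,1]$, $2<p<\infty$, the following are equivalent.*

*(a) Some $f$ satisfying (H) has a weakly sequentially continuous gradient.*

*(b) For some $f$ satisfying (H), every $T\in\mathcal W_f$ has a fixed point in each nonempty bounded closed convex set that it leaves invariant.*

*(c) Some $f$ satisfying (H) has property (S).*

*(d) $E$ is isomorphic to a subspace of $\ell_p\oplus\ell_2$.*

*Proof.* Theorem 3.2 and (2.4) give (a) ⇒ (b) ⇒ (c).

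Haydon, Odell and Schlumprecht [10] proved that a subspace of $L_p$, $2<p<\infty$, either embeds isomorphically into $\ell_p\oplus\ell_2$ or contains a subspace isomorphic to $\ell_p(\ell_2)$. Together with Theorem 3.3(a), this gives (c) ⇒ (d).

Finally, $\Psi(x,y)=\frac1p\|x\|_p^p+\frac12\|y\|_2^2$ satisfies (H) on $\ell_p\oplus\ell_2$ and has a weakly sequentially continuous gradient. If $J:E\to\ell_p\oplus\ell_2$ is an isomorphic embedding, then $f=\Psi\circ J$ satisfies (H). Its gradient $J^*\circ\nabla\Psi\circ J$ is weakly sequentially continuous, which gives (a). $\square$

**Remark 3.6.** The set used to disprove Theorem 3.1(vi) is unbounded. For an arbitrary individual $f$, we do not prove that weak sequential continuity of $\nabla f$ is necessary for the fixed point theorem on bounded sets. Corollaries 3.4 and 3.5 settle that question in the settings they describe.

## 4. Applications

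In this section $f$ satisfies (H) and $\nabla f$ is weakly sequentially continuous. For example, one may take $f=\frac1p\|\cdot\|^p$ on $\ell_p$, $1<p<\infty$.

### 4.1. Inconsistent convex feasibility problems

Let $K_1,K_2,\dots$ be nonempty closed convex subsets of $E$, possibly with empty intersection.

**Theorem 4.1.** *(a) If one of $K_1,\dots,K_N$ is bounded, the cyclic Bregman projection method has a cycle. That is, there are points $x_0,\dots,x_N$ with $x_0=x_N$ and $x_j=Proj^f_{K_j}(x_{j-1})$ for $1\le j\le N$.*

*(b) If $\bigcup_jK_j$ is bounded, every dual average of the projections $Proj^f_{K_j}$ has a fixed point.*

*Proof.* The product in (a) and the dual average in (b) belong to $\mathcal W_f$ and have bounded range. Apply Theorem 3.2. $\square$

### 4.2. Generalized mixed equilibrium problems

Let $C$ be nonempty, bounded, closed and convex. Let $g:C\times C\to\mathbb R$ vanish on the diagonal, satisfy $g(x,y)+g(y,x)\le0$, and be upper hemicontinuous in $x$ and convex and lower semicontinuous in $y$. Let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous.

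The bifunction $G(x,y)=g(x,y)+\varphi(y)-\varphi(x)$ has the same properties as $g$. Its resolvent assigns to $x\in E$ the point $z\in C$ such that

$$G(z,y)+\langle\nabla f(z)-\nabla f(x),y-z\rangle\ge0\qquad\forall y\in C.$$

By [19], this defines an L-BFNE mapping $Res^f_G:E\to C$.

**Theorem 4.2.** *Let $A_j:E\to E^*$ be BISM operators with $\sup_j\|A_j0\|<\infty$. Let $B=\sum_j\gamma_jA_j$, where $\gamma_j>0$ and $\sum\gamma_j=1$. Then the set of $x\in C$ satisfying*

$$g(x,y)+\langle Bx,y-x\rangle+\varphi(y)-\varphi(x)\ge0\qquad\forall y\in C$$

*is nonempty and weakly sequentially compact.*

*Proof.* By Lemma 2.4, the family $\{A_j^f\}$ is uniformly bounded on bounded sets, and $B^f$ is a dual average of it. The set in question is $F(Res_G^f\circ B^f)$. Apply Theorem 3.2 and Theorem 3.1(iv). $\square$

The operator $B$ need not be monotone, as Example 2.8 shows.

### 4.3. Variational inequalities and the anchored scheme

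Consider (1.1) with its coefficients frozen. Let $C$ be nonempty, bounded, closed and convex, and let $T_j=Proj^f_C\circ A_j^f$ with BISM operators $A_j:E\to E^*$. Let $R$ be a finite product of L-BFNE resolvents with range in $C$.

**Theorem 4.3.** *Let $u\in E$ and $\alpha,\beta,\gamma_j>0$ with $\alpha+\beta+\sum\gamma_j=1$. Then the mapping*

$$Ux=\nabla f^*\Big(\alpha\nabla f(u)+\beta\nabla f(Rx)+\sum_j\gamma_j\nabla f(T_jRx)\Big)$$

*has a nonempty norm compact set of fixed points, whether or not the underlying problems have a common solution.*

*Proof.* The mapping $U$ belongs to $\mathcal W_f$ and has bounded range, so $F(U)\ne\emptyset$ by Theorem 3.2. Any sequence in $F(U)$ has a subsequence satisfying (3.1) with $y=x$ and $s=r$. The constant mapping with value $u$ contributes $0$ to the sum in (3.3), so $r\le(1-\alpha)r$. Hence $r=0$, and $x_n\to x$ in norm by Lemma 2.3. Continuity of $U$ gives $x\in F(U)$. $\square$

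## References

[1] H.H. Bauschke, *New demiclosedness principles for (firmly) nonexpansive operators*, arXiv:1103.0991.

[2] H.H. Bauschke, X. Wang, L. Yao, *General resolvents for monotone operators: characterization and extension*, arXiv:0810.3905.

[3] H. Brezis, *Équations et inéquations non linéaires dans les espaces vectoriels en dualité*, Ann. Inst. Fourier, **18**(1968), 115-175.

[4] H. Brezis, E. Lieb, *A relation between pointwise convergence of functions and convergence of functionals*, Proc. Amer. Math. Soc., **88**(1983), 486-490.

[5] F.E. Browder, *Fixed-point theorems for noncompact mappings in Hilbert space*, Proc. Nat. Acad. Sci. U.S.A., **53**(1965), 1272-1276.

[6] F.E. Browder, *Semicontractive and semiaccretive nonlinear mappings in Banach spaces*, Bull. Amer. Math. Soc., **74**(1968), 660-665.

[7] A. Brunel, L. Sucheston, *On B-convex Banach spaces*, Math. Systems Theory, **7**(1974), 294-299.

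[8] M.N. Bùi, P.L. Combettes, *Bregman forward-backward operator splitting*, Set-Valued Var. Anal., **29**(2021), 583-603.

[9] D. Butnariu, G. Kassay, *A proximal-projection method for finding zeros of set-valued operators*, SIAM J. Control Optim., **47**(2008), 2096-2136.

[10] R. Haydon, E. Odell, Th. Schlumprecht, *Small subspaces of $L_p$*, Ann. of Math., **173**(2011), 169-209.

[11] G. Kassay, S. Reich, S. Sabach, *Iterative methods for solving systems of variational inequalities in reflexive Banach spaces*, SIAM J. Optim., **21**(2011), 1319-1344.

[12] V. Klee, *Some topological properties of convex sets*, Trans. Amer. Math. Soc., **78**(1955), 30-45.

[13] F. Kohsaka, W. Takahashi, *Existence and approximation of fixed points of firmly nonexpansive-type mappings in Banach spaces*, SIAM J. Optim., **19**(2008), 824-835.

[14] T.C. Lim, H.K. Xu, *Fixed point theorems for asymptotically nonexpansive mappings*, Nonlinear Anal., **22**(1994), 1345-1355.

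[15] V. Martín-Márquez, S. Reich, S. Sabach, *Bregman strongly nonexpansive operators in reflexive Banach spaces*, J. Math. Anal. Appl., **400**(2013), 597-614.

[16] F.U. Ogbuisi, O.T. Mewomo, *Convergence analysis of common solution of certain nonlinear problems*, Fixed Point Theory, **19**(2018), no. 1, 335-358.

[17] Z. Opial, *Weak convergence of the sequence of successive approximations for nonexpansive mappings*, Bull. Amer. Math. Soc., **73**(1967), 591-597.

[18] S. Reich, *A weak convergence theorem for the alternating method with Bregman distances*, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, 313-318.

[19] S. Reich, S. Sabach, *Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces*, Nonlinear Anal., **73**(2010), 122-135.

[20] S. Reich, S. Sabach, *Existence and approximation of fixed points of Bregman firmly nonexpansive mappings in reflexive Banach spaces*, in: Fixed-Point Algorithms for Inverse Problems in Science and Engineering, Springer, New York, 2011.

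[21] C. Zălinescu, *Convex Analysis in General Vector Spaces*, World Scientific, River Edge, 2002.
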